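\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\title{\LARGE \bf Near-Optimal Linear Predictive Control from Arbitrarily Large\\ Initial States with Bounded Computation per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance guarantees for suboptimal model predictive control usually hold on a bounded set, and the computation they require grows with that set. We show that this growth can be avoided. Consider a stabilizable linear plant with a positive definite quadratic cost and a compact convex input set with the origin in its interior. Let the spectral radius be at most one, which is necessary for the optimal cost $V$ to be finite everywhere. For every $\varepsilon>0$, we construct a controller whose cost is at most $(1+\varepsilon)V(x_0)$ from every initial state $x_0$. Its number of exact arithmetic operations and projections per sample is bounded independently of $x_0$. The Jordan structure of the plant is arbitrary. Under a Diophantine condition, met by every rational system matrix, this number is polynomial in $1/\varepsilon$, and a single controller with a fixed budget incurs a suboptimality $O(V(x_0)^{1-\gamma})$ with $\gamma>0$. The proofs determine the exact large-amplitude behavior of $V$, in which each Jordan block size contributes one problem of Fuller type. Apart from the polynomial bound, the results extend to exponentially unstable modes that start in a compact subset of their null controllable region.
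\end{abstract}

\section{Introduction}

Model predictive control (MPC) has to finish its computations within one sampling period. Time-distributed schemes meet this deadline by stopping the optimizer early, and they are stabilizing if enough iterations are performed \cite{liao2020,liao2022,leung2021}. Karapetyan, Balta, Iannelli and Lygeros \cite{karapetyan2023} asked what early termination costs in closed loop. They bounded this \emph{incurred suboptimality} for input-constrained linear quadratic problems, and proposed to save computation by shortening the horizon as the state converges. A sharper bound, which vanishes as the number of iterations grows, is given in \cite{karapetyan2025}.

These guarantees apply to a bounded set of initial states. Covering a larger set takes a longer horizon, hence a larger problem. If the plant contains integrators or undamped oscillators, the problem also becomes worse conditioned. This leaves a basic question about the trade-off studied in \cite{karapetyan2023}. Does near-optimal control of a longer transient need a faster processor, or does the desired accuracy alone determine the budget?

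Earlier work addresses the cost or the budget, but not both globally. The constrained linear quadratic regulator (LQR) is recovered by MPC with a horizon that depends on the state \cite{scokaert1998,limon2006}, and such horizons give global stability for plants with poles in the closed unit disc \cite{zheng1995}. Horizon-independent conditioning is available for stable or prestabilized predictions \cite{mcinerney2023}, and \cite{vanleeuwen2025} improves the conditioning of shrinking horizon MPC through its terminal cost. The work of one iteration still grows with the horizon. Global stability at low computational cost is achieved by nested saturations \cite{teel1992,yang1997} and by special MPC designs \cite{yoon2003,wang2012}, without a guarantee of near-optimality. For continuous-time oscillators and the minimum time criterion, Fedorov and Ovseevich \cite{fedorov2016} constructed an asymptotically optimal feedback from the limit shape of reachable sets \cite{ovseevich1991}.

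We prove that, for a given plant, the accuracy alone determines the budget. We consider positive definite weights and compact convex input sets with the origin in their interior. We count exact arithmetic operations and projections, rather than iterations. For plants of spectral radius at most one, there are three contributions.

Firstly, we find the optimal cost $V$ of the constrained LQR at large amplitude (Theorem~\ref{th:value}). To leading order, it is a quadratic term for the stable modes plus one continuous-time problem of Fuller type \cite{fuller1960} for each size of the Jordan blocks on the unit circle. The longest blocks are served first. Shorter blocks receive the averaged control authority that remains when the longer ones are held at rest.

Secondly, we turn this structure into a diminishing horizon scheme, \emph{Scale-SuMPC}, whose optimization problem has a size independent of the state. Combined with ordinary suboptimal MPC on a bounded set, it is $(1+\varepsilon)$-optimal from every initial state with a bounded budget (Theorem~\ref{th:main}). The budget is polynomial in $1/\varepsilon$ under a Diophantine condition that every rational system matrix satisfies. Small disturbances can be tolerated (Corollary~\ref{cor:robust}).

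Finally, under the same condition, one controller with one fixed budget incurs a suboptimality $O(V^{1-\gamma})$ with $\gamma>0$ (Theorem~\ref{th:regret}). The relative loss due to limited computation therefore vanishes as the transient grows.

Exponentially unstable modes are also covered, except in the polynomial bound, if they start in a compact subset of their null controllable region. We borrow the averaged input set from \cite{ovseevich1991,fedorov2016}, move blocking from the MPC literature \cite{cagienard2007}, and the idea of reducing the horizon at switching times from \cite{karapetyan2023}. To our knowledge, the decomposition of $V$ and the global guarantees at bounded computation are new.

\textit{Notation}: We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, $\|\cdot\|_F$ for the Frobenius norm and $\rho(A)$ for the spectral radius. The projection onto a closed convex set $\mathcal A$ is $\Pi_{\mathcal A}$, and its support function is $h_{\mathcal A}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the problem data, and never on the initial state or the accuracy.

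\section{Problem Formulation and Preliminaries}

We study the plant and the cost
\begin{align*}
x_{k+1}&=Ax_k+Bu_k,\\
J(x_0,\boldsymbol u)&=\sum_{k=0}^\infty\big(\|x_k\|_Q^2+\|u_k\|_R^2\big),
\end{align*}
with $x_k\in\R^n$ and $u_k\in\R^m$. An input is \emph{admissible} if $u_k\in\U$ for all $k$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. The set $\U$ is compact and convex, and contains the ball of radius $r>0$ centered at the origin.
\end{assumption}

Let $V(x_0)$ be the infimum of $J$ over admissible inputs. It is a convex function. A controller that produces the admissible input $\boldsymbol u$ has the \emph{incurred suboptimality}
\begin{equation*}
\mathcal R(x_0):=J(x_0,\boldsymbol u)-V(x_0).
\end{equation*}
The benchmark in \cite{karapetyan2023} is exact MPC. Ours is at least as demanding, since $V$ is the best achievable cost. We denote by $\|x\|_P^2$ and $u=-Kx$ the cost and the feedback of the unconstrained LQR.

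\begin{definition}
An \emph{operation} is one exact arithmetic operation, comparison or memory access, or one evaluation of $\Pi_\U$. A controller has \emph{budget} $\beta$ if it performs at most $\beta$ operations in each sampling period, including the first. It may store finitely many constants computed offline, which do not depend on $x_0$.
\end{definition}

Our optimizer is the projected gradient method (PGM). Let $f$ be convex with an $L$-Lipschitz gradient, and let $z^\star$ minimize it over a closed convex set containing the origin. By \cite[Theorem~3.1]{beck2009}, $\ell$ steps of size $1/L$ from the origin give a feasible $z$ with
\begin{equation}\label{eq:pgm}
f(z)-f(z^\star)\le L\|z^\star\|^2/(2\ell).
\end{equation}

\subsection{Coordinates}

We split the state as $x=(x^0,x^1,\dots,x^D,x^\infty)$, so that $A$ is block diagonal. The block $A_0$ is Schur stable, and $A_\infty$ contains the eigenvalues outside the closed unit disc. For $1\le d\le D$, the \emph{class} $x^d$ collects all Jordan blocks of size $d$ on the unit circle. Any of these parts may be absent, and we take $D\ge1$. We write
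\begin{equation*}
x^d=(x^{d,1},\dots,x^{d,d}),\qquad x^{d,i}\in E_d,
\end{equation*}
where $E_d$ is a Euclidean space. A bar denotes the last component, so $\bar x^d=x^{d,d}$ and $\bar x=(\bar x^1,\dots,\bar x^D)\in E:=\bigoplus_dE_d$. Appendix~\ref{app:coord} shows that the coordinates can be chosen with the following two properties.

First, $A_d=\Lambda_de^{F}$. Here $Fx^d=(0,x^{d,1},\dots,x^{d,d-1})$, and $\Lambda_d$ is an orthogonal map of $E_d$ acting on each component. We write $\Lambda$ for the direct sum of the $\Lambda_d$, and also for its restriction to any class.

Second, let $\G$ be the closure of $\{\Lambda^k:k\in\mathbb Z\}$, a compact group with Haar probability measure $dg$. Let $\iota y$ be the state with last components $y\in E$ and all other components zero. Then
\begin{equation}\label{eq:normal}
\int_\G\|\iota gy\|_Q^2\,dg=\|y\|^2 .
\end{equation}

The dilation $\Delta_s$ multiplies $x^{d,i}$ by $s^i$. It commutes with $\Lambda$, and $\Delta_s^{-1}e^{tF}\Delta_s=e^{(t/s)F}$. The \emph{scale} of class $d$ is
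\begin{equation*}
[x^d]:=\max_{i}\|x^{d,i}\|^{1/i},\qquad [\Delta_sx^d]=s[x^d].
\end{equation*}

The values of $x^\infty$ that admissible inputs can steer to zero in finite time form a bounded open convex set, the null controllable region. We fix a polytope $\mathcal C\ni0$ in this region and regard it as part of the problem data. Every compact subset of the region lies in such a polytope. The initial states considered are
\begin{equation*}
\X:=\{x\in\R^n: x^\infty\in\mathcal C\}.
\end{equation*}
If $\rho(A)\le1$, then $\X=\R^n$. If $\rho(A)>1$, then $V$ is infinite at some states, so a restriction is unavoidable. We store a triangulation of $\mathcal C$ and a null control for each of its vertices. Convex combinations of these controls steer any $x^\infty\in\mathcal C$ to zero in $O(1)$ samples with $O(1)$ operations.

\subsection{Averaging}

The next assumption is used only where it is stated.

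\begin{assumption}\label{as:dioph}
Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$ on the unit circle, and $\lambda^\nu=\prod_j\lambda_j^{\nu_j}$. There is a $C$ such that, for all $\nu\in\mathbb Z^p$, either $\lambda^\nu=1$ or $|\lambda^\nu-1|\ge(2+\|\nu\|)^{-C}$.
\end{assumption}

Baker's theorem on linear forms in logarithms \cite[Theorem~3.1]{baker1975} gives this inequality whenever the $\lambda_j$ are algebraic. It thus holds for every rational $A$, and for all plants whose only unit-circle modes are integrators.

From now on, $\delta=1/q$ is an accuracy parameter, where the integer $q$ exceeds a sufficiently large constant.

\begin{lemma}\label{lem:avg}
There is a multiple $S=S(\delta)\ge q$ of $n$ such that every set $I$ of $S$ consecutive integers has two properties.

(i) If $f:\G\to\R$ is $1$-Lipschitz for $\|\cdot\|_F$, then
\begin{equation*}
\Big|\frac1S\sum_{k\in I}f(\Lambda^k)-\int_\G f\,dg\Big|\le\delta .
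\end{equation*}

(ii) Some $k\in I$ satisfies $\|\Lambda^k-\Lambda^0\|_F\le\delta$.

Under Assumption~\ref{as:dioph}, one can take $S=nq^{\kappa_0}$ with a constant integer $\kappa_0$.
\end{lemma}

The proof is in Appendix~\ref{app:avg}. Note that $S^C$ absorbs constants and powers of $1/\delta$.

\section{Large-Amplitude Properties of the Optimal Cost}

\subsection{The Limit Problems}

Let $b:\R^m\to E$ consist of the rows $b_d$ of $B$ that act on the first components $x^{d,1}$. The pair $(\Lambda,b)$ is controllable, being a quotient of the controllable unit-circle part of $(A,B)$. In the rotating frame, the input acts through $w_k:=\Lambda^{-k-1}bu_k\in E$. Its long-run averages lie in
\begin{equation*}
Z:=\Big\{\int_\G g\,b\,u(g)\,dg\ :\ u:\G\to\U\text{ measurable}\Big\}.
\end{equation*}
This set is compact, convex and $\Lambda$-invariant, with
\begin{equation}\label{eq:support}
h_Z(a)=\int_\G h_\U(b^\top ga)\,dg .
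\end{equation}
By controllability $h_Z(a)>0$ for $a\ne0$, so $Z$ contains a ball around the origin. The authority left for class $d$, when all longer classes are held at rest, is
\begin{equation*}
Z_d:=\{w^d:\ w\in Z,\ w^j=0\text{ for all }j>d\}.
\end{equation*}
With $\e w=(w,0,\dots,0)$, consider the integrator chain
\begin{equation}\label{eq:chain}
\dot\zeta=F\zeta+\e w
\end{equation}
on $E_d^d$, and define
\begin{align*}
\Phi_d(\xi)&:=\inf\Big\{\int_0^\infty\!\|\bar\zeta\|^2dt:\ \zeta(0)=\xi,\ w(t)\in Z_d\Big\},\\
\Phi(x)&:=\|x^0\|_{P_0}^2+\sum_{d=1}^D\Phi_d(x^d).
\end{align*}
Here $\|x^0\|_{P_0}^2$ is the cost of the free response of the stable part. For $d=2$ and a symmetric interval $Z_2$, the problem defining $\Phi_2$ is that of Fuller \cite{fuller1960}.

We often use the following consequence of integration by parts. On a bounded time interval, two solutions of \eqref{eq:chain} with the same initial value satisfy
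\begin{equation}\label{eq:weak}
\sup_t\|\zeta(t)-\zeta'(t)\|\le C\sup_t\Big\|\int_0^t(w-w')\Big\|.
\end{equation}

\begin{lemma}\label{lem:fuller}
The function $\Phi_d$ is convex, $\Lambda$-invariant and Lipschitz on bounded sets. It satisfies $\Phi_d(\Delta_s\xi)=s^{2d+1}\Phi_d(\xi)$ and
\begin{equation}\label{eq:phibounds}
c[\xi]^{2d+1}\le\Phi_d(\xi)\le C[\xi]^{2d+1}.
\end{equation}
There is a constant integer $\Theta$ such that, for $[\xi]\le1$, the minimum of $\int_0^\Theta\|\bar\zeta\|^2dt$ over $Z_d$-valued inputs equals $\Phi_d(\xi)$, and is attained with $\zeta(\Theta)=0$.
\end{lemma}
\begin{proof}
Convexity and invariance are inherited from $Z_d$. Homogeneity follows by replacing $\zeta(t)$ with $\Delta_s\zeta(t/s)$. Since $Z_d$ contains a ball, all sufficiently small states can be steered to zero in unit time. With homogeneity, this gives the upper bound in \eqref{eq:phibounds}. A finite convex function is Lipschitz on bounded sets.

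Optimal inputs exist by weak compactness. If $\bar\zeta$ vanishes on $[0,1]$, then $\zeta(0)=0$. Compactness therefore gives $\int_0^1\|\bar\zeta\|^2\ge c$ when $[\xi]=1$. By homogeneity, every trajectory accumulates a cost of at least $c[\xi]^{2d+1}$ within time $[\xi]$. This proves the lower bound. It also shows that, along an optimal trajectory, $\Phi_d$ decreases by a fixed factor within time $[\zeta]\le C\Phi_d^{1/(2d+1)}$. These times are summable, so the trajectory reaches zero by a constant time $\Theta$.

Now take any input on $[0,\Theta]$, with cost $J'$ and terminal state $\zeta'$. Mix it with the optimal input, with weights $a$ and $1-a$, and continue optimally after $\Theta$. This gives
\begin{equation*}
\Phi_d(\xi)\le aJ'+(1-a)\Phi_d(\xi)+\Phi_d(a\zeta').
\end{equation*}
By \eqref{eq:phibounds}, $\Phi_d(a\zeta')=O(a^{(2d+1)/d})=o(a)$. Letting $a\to0$ yields $J'\ge\Phi_d(\xi)$.
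\end{proof}

The next two lemmas connect the plant to the chain.

\begin{lemma}\label{lem:rescale}
Let the input be admissible and $\sigma\ge\max\{1,[x_0^d]\}$. Put $\xi_k=\Delta_\sigma^{-1}\Lambda^{-k}x_k^d$, and let $\zeta$ solve \eqref{eq:chain} from $\xi_0$ with input $w^d_{\lfloor\sigma t\rfloor}$. Then
\begin{align}
\|\zeta(t)-\xi_{\lfloor\sigma t\rfloor}\|&\le C(1+t)^d/\sigma,&&t\ge0,\label{eq:track}\\
\|\xi_k-\xi_0\|&\le Ck/\sigma,&&k\le\sigma.\label{eq:drift}
\end{align}
In particular, $[x_k^d]\le C(1+[x_0^d]+k)$ for all $k$.
\end{lemma}
\begin{proof}
We have $\xi_{k+1}=e^{F/\sigma}\xi_k+\sigma^{-1}\e w_k^d+O(\sigma^{-2})$ and $\|\xi_0\|\le C$. Sum this recursion, using $\|e^{tF}\|\le C(1+t)^{d-1}$. For $k\le\sigma$ this gives \eqref{eq:drift}. For \eqref{eq:track}, compare the sum with the variation of constants formula for $\zeta$. Each of the at most $1+\sigma t$ terms differs from the corresponding integral by $O((1+t)^{d-1}\sigma^{-2})$. The last claim is \eqref{eq:drift} with $\sigma=1+[x_0^d]+k$.
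\end{proof}

\begin{lemma}\label{lem:steer}
Let $T$ be a positive multiple of $n$, and let $a=(a^1,\dots,a^D)$ with $a^d\in E_d^d$. There is an input of length $T$ that takes the zero state to a state with $x^\infty=0$ and $x^d=\Lambda^Ta^d$ for all $d$. Its entries have norm at most $C\|\Delta_T^{-1}a\|$, and they can be generated in order with $O(1)$ operations each.
\end{lemma}
\begin{proof}
The minimum energy input $w$ that takes \eqref{eq:chain} from $0$ to $a^d$ in time $T$ is an explicit polynomial of degree less than $d$. By homogeneity, it is bounded by $C\|\Delta_T^{-1}a^d\|$. The $n$-step reachability matrix of $(x^1,\dots,x^D,x^\infty)$ has a right inverse. For $k=0,n,2n,\dots$, use this inverse to choose $n$ inputs whose contribution at time $k+n$ is zero in $x^\infty$, and is
\begin{equation*}
\Lambda^{k+n}\int_k^{k+n}e^{(k+n-t)F}\e w(t)\,dt
\end{equation*}
in each class. Then $\Lambda^{-k}x_k^d=\zeta(k)$ at multiples of $n$. The integral has a closed form, and $\Lambda^k$ is updated recursively.
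\end{proof}

Taking $a^d=-e^{TF}x^d$, we see that a class of scale at most $s$, with $s\ge1$, can be steered to zero admissibly in $O(s)$ samples. The other classes and $x^\infty$ end at their free responses. It follows that $V$ is bounded on bounded subsets of $\X$.

\subsection{A Lower Bound}

For $x_0\in\X$, put
\begin{equation*}
v:=\|x_0^0\|^2+\sum_d[x_0^d]^{2d+1},\qquad T_d:=v^{1/(2d+1)}.
\end{equation*}
Then $cv\le\Phi(x_0)\le Cv$, $[x_0^d]\le T_d$, and
\begin{equation}\label{eq:vnorm}
c\|x_0\|^2-C\le v\le C(1+\|x_0\|)^{2D+1}.
\end{equation}
We call $x_0$ \emph{$\delta$-large} if $x_0\in\X$ and $\|x_0\|\ge S^\kappa$. The constant integer $\kappa$ is chosen last, so large that the finitely many inequalities of the form $S^C\le v^c$ used below hold. For example, $T_{d+1}\le\delta T_d$ for $d\le D$. We also set
\begin{equation*}
k_\star:=S^2\lfloor\sqrt v/S^2\rfloor,\quad Y_d:=\sum_{k<k_\star}\|\bar x_k^d\|^2,\quad Y:=\sum_dY_d .
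\end{equation*}

\begin{lemma}\label{lem:split}
Let $x_0$ be $\delta$-large, and let an admissible input satisfy $x_k^\infty\to0$. The cost of its first $k_\star$ samples is
\begin{equation*}
(1+O(\delta))\big(\|x_0^0\|_{P_0}^2+Y\big)+O(\delta v).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mu_k$ be the state $x_k$ with $x^0$ and $x^\infty$ set to zero. We first consider a free motion $A^j\mu$ of such a state, for $0\le j<S^2$. Its last components are $\Lambda^j\pi(j/S^2)$, where $\pi$ is an $E$-valued polynomial of degree less than $D$. Let $\|\pi\|$ be its maximum norm on $[0,1]$.

The other components of $A^j\mu$ are rotated derivatives of $\pi$, divided by positive powers of $S^2$. They are therefore $O(\delta\|\pi\|)$. Over $S$ consecutive samples, $\pi$ changes by $O(\delta\|\pi\|)$. Lemma~\ref{lem:avg}(i) and \eqref{eq:normal} then give
\begin{align*}
\sum_{j<S^2}\|A^j\mu\|_Q^2&=\sum_{j<S^2}\|\pi(j/S^2)\|^2+O(\delta S^2\|\pi\|^2)\\
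&=(1+O(\delta))\sum_{j<S^2}\|\pi(j/S^2)\|^2 .
\end{align*}
The second step uses the equivalence of norms on polynomials of degree less than $D$.

Over a window of $S^2$ samples, the true motion differs from a free one by at most $S^C$. We use
\begin{equation}\label{eq:young}
\|a+a'\|^2=(1+O(\delta))\|a\|^2+O(\|a'\|^2/\delta)
\end{equation}
and add the windows. Since $S^Ck_\star\le\delta v$, we obtain
\begin{equation*}
\sum_{k<k_\star}\|\mu_k\|_Q^2=(1+O(\delta))Y+O(\delta v).
\end{equation*}

Because $x_k^\infty\to0$, we have $x_k^\infty=-\sum_{j\ge0}A_\infty^{-j-1}B_\infty u_{k+j}$, which is $O(1)$. Hence $x_k$ is the sum of $\mu_k$, the free response $A_0^kx_0^0$, and a bounded term. By \eqref{eq:young}, the bounded term stays within the claimed error, and so does the input cost $O(k_\star)$. The free response has cost $\|x_0^0\|_{P_0}^2+O(\delta v)$ up to time $k_\star$. Finally, Lemma~\ref{lem:rescale} gives $\|\mu_k\|\le C(1+k)^Dv^{D/(2D+1)}$, while the free response decays geometrically from $O(\sqrt v)$. Their cross terms sum to $O(v^{1-1/(4D+2)})=O(\delta v)$.
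\end{proof}

\begin{lemma}\label{lem:lower}
If $x_0$ is $\delta$-large, then $V(x_0)\ge(1-C\delta)\Phi(x_0)$.
\end{lemma}
\begin{proof}
Take an admissible input of finite cost. By Lemma~\ref{lem:split}, we may assume $Y\le Cv$, and it suffices to prove
\begin{equation}\label{eq:goal}
Y_d\ge\Phi_d(x_0^d)-C\delta v
\end{equation}
for each $d$. Put $\sigma=T_d$ and $w(t)=w_{\lfloor\sigma t\rfloor}$. For each $j\ge d$, let $\zeta^j$ be the chain trajectory of Lemma~\ref{lem:rescale} for class $j$ at this scale. The lemma applies because $[x_0^j]\le T_j\le\sigma$. Moreover, $(\Theta+2)\sigma\le k_\star$. By \eqref{eq:track} and $\sigma^{2d+1}=v$,
\begin{align}
\int_0^\Theta\|\bar\zeta^d\|^2&\le Y_d/v+C/\sigma,\label{eq:own}\\
\int_0^{\Theta+1}\|\bar\zeta^j\|^2&\le\frac{2Y}{\sigma^{2j+1}}+\frac C{\sigma^2}\le\frac C{\sigma^2},\qquad j>d.\label{eq:fast}
\end{align}

Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. For $t\in[0,\Theta]$, define
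\begin{equation*}
\tilde w(t)=\int\delta^{-1}\varphi(s/\delta)\,w(t+s)\,ds .
\end{equation*}
The input $w^j$ is the $j$-th derivative of $\bar\zeta^j$. Integrating by parts $j$ times and using \eqref{eq:fast}, we get
\begin{equation*}
\|\tilde w^j(t)\|\le C\delta^{-j-1/2}/\sigma\le\delta,\qquad j>d.
\end{equation*}

For a unit vector $a$, we have $a^\top w_k\le h_\U(b^\top\Lambda^{k+1}a)$. By Lemma~\ref{lem:avg}(i) and \eqref{eq:support}, the mean of the right side over $S$ consecutive samples is $h_Z(a)+O(\delta)$. The smoothing kernel varies by $O(S/(\delta^2\sigma))=O(\delta)$ over such a stretch. Thus $a^\top\tilde w(t)\le h_Z(a)+C\delta$, so $\tilde w(t)$ is within $C\delta$ of $Z$.

Setting the components $j>d$ of $\tilde w(t)$ to zero moves it by $O(\delta)$. Since $Z$ contains a ball, the resulting point lies in $(1+C\delta)Z$. Hence $\hat w:=\tilde w^d/(1+C\delta)$ takes values in $Z_d$. The running integrals of $\hat w$ and $w^d$ differ by $O(\delta)$. By \eqref{eq:weak}, the trajectory driven by $\hat w$ stays within $O(\delta)$ of $\zeta^d$. Lemma~\ref{lem:fuller} and \eqref{eq:own} now give
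\begin{equation*}
\Phi_d(x_0^d)/v=\Phi_d(\Delta_\sigma^{-1}x_0^d)\le Y_d/v+C\delta,
\end{equation*}
which is \eqref{eq:goal}.
\end{proof}

\section{Scale-SuMPC}

The algorithm attains this lower bound by treating the classes in the order $D,\dots,1$. It optimizes over a fixed number of short input patterns. A longer horizon is obtained by repeating each pattern more often.

A \emph{pattern} is a sequence $\boldsymbol u=(u_0,\dots,u_{S^2-1})$. Let $\Gamma\boldsymbol u$ be the state that it reaches from zero, and define
\begin{align*}
\mathcal L_d&:=\{\boldsymbol u:(\Gamma\boldsymbol u)^\infty=0,\ (\Gamma\boldsymbol u)^j=0\text{ for }d<j\le D\},\\
M_d\boldsymbol u&:=S^{-2}\sum_{k<S^2}\Lambda^{-k-1}b_du_k .
\end{align*}
Note that $\|M_d\boldsymbol u\|\le C\max_k\|u_k\|$. Patterns in the subspace $\mathcal L_d$ return the longer classes and the unstable modes exactly to zero. The next lemma shows that this requirement loses almost none of $Z_d$.

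\begin{lemma}\label{lem:pattern}
For every $w\in Z_d$, there is an admissible pattern $\boldsymbol u\in\mathcal L_d$ with $\|M_d\boldsymbol u-w\|\le C\delta$.
\end{lemma}
\begin{proof}
Choose $\hat w\in Z$ with $\hat w^d=w$ and $\hat w^j=0$ for $j>d$. Divide the pattern into $S$ stretches $I$ of length $S$. By Lemma~\ref{lem:avg}(i), each convex set $S^{-1}\sum_{k\in I}\Lambda^{-k-1}b\,\U$ has support function at least $(1-C\delta)h_Z$. It therefore contains $(1-C\delta)\hat w$. Let $\boldsymbol u'$ be zero on the first stretch, and let it realize this average on every other stretch. Then $M_d\boldsymbol u'=w+O(\delta)$.

For $j>d$, the sequence $w_k^j$ sums to zero on each stretch. Apply \eqref{eq:track} with $\sigma=S^2$, followed by \eqref{eq:weak}. This gives $\|\Delta_{S^2}^{-1}(\Gamma\boldsymbol u')^j\|\le C/S\le C\delta$. Lemma~\ref{lem:steer} provides a correction with entries $O(\delta)$ that cancels all these components, without changing the final value of $x^\infty$.

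Since $\boldsymbol u'$ starts with $S$ zeros, the vector
\begin{equation*}
A_\infty^{-S^2}(\Gamma\boldsymbol u')^\infty=\sum_{k=S}^{S^2-1}A_\infty^{-k-1}B_\infty u_k'
\end{equation*}
is exponentially small in $S$, and hence $O(\delta)$. By controllability, a second correction with entries $O(\delta)$ in the first $n$ samples cancels it and leaves all classes unchanged. The corrected pattern lies in $\mathcal L_d$ and has entries in $(1+C\delta)\U$. Divide it by $1+C\delta$.
\end{proof}

The decision variable of the predictive problem is a list $z=(z_0,\dots,z_{\Theta q-1})$ of admissible patterns. Given $\xi$ with $[\xi]\le1$, let $\zeta_z$ solve \eqref{eq:chain} from $\xi$ with input $M_dz_i$ on $[i\delta,(i+1)\delta)$. The objective is the convex quadratic
\begin{multline}\label{eq:qp}
\Psi(z):=\int_0^\Theta\|\bar\zeta_z\|^2dt+\delta^{-1}\|\zeta_z(\Theta)\|^2\\
+\delta^{-2}\sum_i\|z_i-\Pi_{\mathcal L_d}z_i\|^2 .
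\end{multline}
Its feasible set is a product of copies of $\U$, and its size does not depend on the state.

\begin{lemma}\label{lem:plan}
After $\ell=S^2q^4$ PGM steps from zero, with step size a suitable constant times $\delta^2$, the iterate $z$ satisfies
\begin{equation*}
\int_0^\Theta\|\bar\zeta_z\|^2\le\Phi_d(\xi)+C\delta,\qquad\|\zeta_z(\Theta)\|\le C\sqrt\delta .
\end{equation*}
For a suitable constant $c_1$, the patterns
\begin{equation}\label{eq:round}
\hat z_i:=\Pi_{\mathcal L_d}z_i/(1+c_1\delta)
\end{equation}
are admissible, lie in $\mathcal L_d$, and satisfy $M_d\hat z_i=M_dz_i+O(\delta)$. Forming \eqref{eq:qp} and computing these patterns takes at most $S^{\kappa_1}$ operations, where $\kappa_1\ge3$ is a constant integer.
\end{lemma}
\begin{proof}
Average the optimal input of Lemma~\ref{lem:fuller} over each interval of length $\delta$. The averages lie in $Z_d$, and we approximate them by the patterns of Lemma~\ref{lem:pattern}. By \eqref{eq:weak}, the trajectory changes by $O(\delta)$. The last term of $\Psi$ vanishes for these patterns, so $\min\Psi\le\Phi_d(\xi)+C\delta$.

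The gradient of $\Psi$ is $Cq^2$-Lipschitz, and feasible points have $\|z\|^2\le CS^2q$. By \eqref{eq:pgm}, $\Psi(z)\le\Phi_d(\xi)+C\delta\le C$. This gives the first two bounds, and also $\|z_i-\Pi_{\mathcal L_d}z_i\|\le C\delta$. The entries of $\Pi_{\mathcal L_d}z_i$ thus lie in $(1+C\delta/r)\U$, which proves the claims about \eqref{eq:round}. The matrices of \eqref{eq:qp} have dimension at most $S^C$, and are obtained by linear algebra and by integrating polynomials.
\end{proof}

A pattern produces its planned average if it starts when $\Lambda^k$ is close to the identity. We therefore embed it in a \emph{frame} of $S^2+S$ samples. By Lemma~\ref{lem:avg}(ii), a suitable starting time occurs among the first $S$ samples of each frame. Put $s_0:=S^{\kappa_1+2}$. The scheme is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Scale-SuMPC with accuracy $\delta=1/q$}\label{alg}
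\begin{algorithmic}[1]
\State Steer $x^\infty$ to zero with the stored inputs
\For{$d=D,\dots,1$} \Comment{phase $d$}
\While{$[x^d]>s_0$} \Comment{one round}
\State Reset $k=0$ and record $x^d$
\State Find the least $\sigma=2^jq(S^2+S)\ge[x^d]$, $j\ge0$
\State With $\xi=\Delta_\sigma^{-1}x^d$, compute the patterns \eqref{eq:round}
\For{$i=0,\dots,\Theta q-1$} \Comment{block $i$}
\State In each of the next $\delta\sigma/(S^2+S)$ frames, start $\hat z_i$ at the first $k$ with $\|\Lambda^k-\Lambda^0\|_F\le\delta$, and apply zero in the rest of the frame
\EndFor
\EndWhile
\State Steer $x^d$ to zero in $O(s_0)$ samples by Lemma~\ref{lem:steer}
\EndFor
\State Apply zero from then on
\end{algorithmic}
\end{algorithm}

A round with initial scale $s=[x^d]$ has the prediction horizon $\Theta\sigma$, where $s\le\sigma\le2s$. Lines 5 and 6 are distributed over the first samples of the round, at a constant number of operations per sample. Frames that begin before they are completed receive zero input. Line 5 needs $O(\log\sigma)$ doublings and comparisons. The idle time is thus at most $S^{\kappa_1}+C\log\sigma+S^2+S$ samples, which is shorter than one block of $\delta\sigma$ samples. The remaining work consists of updating $\Lambda^k$ and some counters, reading stored inputs, and using Lemma~\ref{lem:steer}. Hence \emph{the budget of Algorithm~\ref{alg} is a constant, independent of both $x_0$ and $\delta$}. It stores at most $S^C$ numbers, and all its inputs are admissible.

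\section{Closed-Loop Analysis}

At the start of phase $d$, we have $x^\infty=0$ and $x^j=0$ for all $j>d$. Each frame and the steering in line 11 restore these equalities, so they hold at the start of every round. We first analyze one round, and then the whole trajectory.

\begin{lemma}\label{lem:round}
A round of phase $d$ that starts from $x^d$ with $[x^d]=s$ satisfies
\begin{equation*}
\sum_{k<\Theta\sigma}\|\bar x_k^d\|^2\le\Phi_d(x^d)+C\delta s^{2d+1}.
\end{equation*}
It ends at a scale $s'\le s/2$ with $(s')^{2d+1}\le C\delta s^{2d+1}$.
\end{lemma}
\begin{proof}
Consider a frame of block $i$ whose pattern starts at time $k$. The mean of $w^d$ over this frame is
\begin{equation*}
\frac{S^2}{S^2+S}\,\Lambda^{-k}M_d\hat z_i=M_dz_i+O(\delta).
\end{equation*}
In the rescaled time $t=k/\sigma$, both a frame and the idle period have length at most $\delta$. The running integrals of the true and the planned inputs therefore differ by $O(\delta)$. By \eqref{eq:track} and \eqref{eq:weak},
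\begin{equation*}
\Delta_\sigma^{-1}\Lambda^{-k}x_k^d=\zeta_z(k/\sigma)+O(\delta),\qquad k\le\Theta\sigma .
\end{equation*}
Lemma~\ref{lem:plan} bounds the sum by $\sigma^{2d+1}(\Phi_d(\xi)+C\delta)$, and the first claim follows by homogeneity. The final rescaled state is $O(\sqrt\delta)$. Hence $s'\le C\delta^{1/(2d)}s$, which gives the second claim for small $\delta$.
\end{proof}

Thus, within each phase, the horizon diminishes geometrically.

\begin{lemma}\label{lem:upper}
If $x_0$ is $\delta$-large, the cost of Algorithm~\ref{alg} is at most $(1+C\delta)\Phi(x_0)$. This remains true if $O(\log v)$ samples of zero input are inserted after line 1.
\end{lemma}
\begin{proof}
Let phase $d$ start at time $t_d$ and at scale $s$, and let $t_0$ be the end of the last phase. By Lemma~\ref{lem:round}, phase $d$ lasts at most $4\Theta s+Cs_0$ samples. We have $t_D\le CT_{D+1}$ and $s_0\le T_D$. If $t_d\le CT_{d+1}$, then Lemma~\ref{lem:rescale} gives $s\le CT_d$, and so $t_{d-1}\le CT_d$. By induction,
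\begin{equation*}
t_d\le CT_{d+1}\le C\delta T_d\quad(d\ge1),\qquad t_0\le Cv^{1/3}\le k_\star .
\end{equation*}

We bound $Y_d$ on three time intervals. Before $t_d$, we have $\|\bar x_k^d\|\le CT_d^d$, which contributes at most $Ct_dT_d^{2d}\le C\delta v$. Moreover, \eqref{eq:drift} with $\sigma=T_d$ shows that the rescaled state moves by $O(\delta)$ in the rotating frame. Lemma~\ref{lem:fuller} then gives
\begin{equation*}
\Phi_d(x_{t_d}^d)\le\Phi_d(x_0^d)+C\delta v .
\end{equation*}

During the rounds of phase $d$, Lemma~\ref{lem:round} applies. The first round contributes at most $\Phi_d(x_{t_d}^d)+C\delta v$. The contributions of the later rounds are bounded by a geometric series with sum at most $C\delta s^{2d+1}\le C\delta v$.

After these rounds, $[x^d]\le s_0$. From then on, $x^d$ returns to zero at least once every $Cs_0$ samples. By Lemma~\ref{lem:rescale}, $\|x_k^d\|\le S^C$, which contributes at most $S^Ck_\star\le\delta v$.

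Hence $Y_d\le\Phi_d(x_0^d)+C\delta v$. By Lemma~\ref{lem:split}, the cost up to time $k_\star$ is at most $(1+C\delta)\Phi(x_0)$. At that time only $x^0$ can be nonzero. It is $O(1)$, because its free response has decayed from $O(\sqrt v)$ for at least $\sqrt v/2$ samples. The remaining cost is therefore $O(1)$.
\end{proof}

The two bounds identify the optimal cost.

\begin{theorem}\label{th:value}
Under Assumption~\ref{as:main}, $V(x)/\Phi(x)\to1$ as $\|x\|\to\infty$ in $\X$. If Assumption~\ref{as:dioph} also holds, there is a $\gamma\in(0,1)$ such that
\begin{equation*}
|V(x)-\Phi(x)|\le C(1+\Phi(x))^{1-\gamma},\qquad x\in\X .
\end{equation*}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, $|V-\Phi|\le C\delta\Phi$ at all $\delta$-large states. This proves the limit. Under Assumption~\ref{as:dioph}, and for $x$ outside a fixed ball, let $q$ be the largest power of two with
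\begin{equation}\label{eq:qchoice}
(nq^{\kappa_0})^\kappa\le\|x\| .
\end{equation}
Then $x$ is $\delta$-large. By \eqref{eq:vnorm}, $\delta\le C\|x\|^{-1/(\kappa\kappa_0)}\le C\Phi(x)^{-\gamma}$, where $1/\gamma=\kappa\kappa_0(2D+1)$. Inside the ball, both functions are bounded on $\X$.
\end{proof}

\subsection{Incurred Suboptimality}

States that are not large can be handled by ordinary suboptimal MPC. Let $J_N(x,z)$ be the cost of $N$ samples with the terminal term $\|x_N\|_P^2$, and let $V_N(x)$ be its minimum over $z\in\U^N$. The following argument is standard, see \cite{scokaert1998,limon2006}. We include it to record its complexity.

\begin{lemma}\label{lem:local}
Let $\bar v\ge1$, $\varepsilon\in(0,1]$ and $G_N=N^2\max_{k\le N}\|A^k\|^2$. There are $N\le C\bar v$ and $\ell\le CG_N^2/\varepsilon$ with the following property. At each sample, perform $\ell$ PGM steps on $J_N(x_k,\cdot)$ from zero and apply the first input. Then $\mathcal R(x_0)\le\varepsilon V(x_0)$ whenever $V(x_0)\le\bar v$.
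\end{lemma}
\begin{proof}
Since $\|x\|_P^2\le V(x)$, we have $V_N\le V$. Let $\Omega$ be a sublevel set of $\|x\|_P^2$, with nonempty interior, on which $-Kx\in\U$. On $\Omega$, all $V_j$ and $V$ equal $\|x\|_P^2$. Outside $\Omega$, $\|x\|_Q^2\ge c_\Omega>0$. If $V_j(x)<jc_\Omega$, the optimal prediction visits $\Omega$, and hence $V_j(x)=V(x)$. Choose the least $N$ with $(N-1)c_\Omega>\bar v$.

The gradient of $J_N(x,\cdot)$ is $CG_N$-Lipschitz, and its minimizer satisfies $\|z^\star\|^2\le CJ_N(x,0)\le CG_N\|x\|^2$. By \eqref{eq:pgm}, a suitable $\ell$ makes the optimization error at most $\frac\varepsilon2\|x\|_Q^2$. Therefore
\begin{equation*}
V_{N-1}(x_{k+1})\le V(x_k)-(1-\tfrac\varepsilon2)\big(\|x_k\|_Q^2+\|u_k\|_R^2\big).
\end{equation*}
If $V(x_k)\le\bar v$, the left side is at most $\bar v$, and so it equals $V(x_{k+1})$. Induction and summation give $J\le V(x_0)/(1-\varepsilon/2)\le(1+\varepsilon)V(x_0)$.
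\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold. For every $\varepsilon\in(0,1]$, there is a controller with a finite budget and finite memory, both independent of $x_0$, whose inputs are admissible and satisfy
\begin{equation*}
\mathcal R(x_0)\le\varepsilon V(x_0)\qquad\text{for all }x_0\in\X .
\end{equation*}
If $\rho(A)\le1$, this holds on all of $\R^n$. If $\rho(A)\le1$ and Assumption~\ref{as:dioph} holds, the budget and the number of stored reals are at most $C\varepsilon^{-C}$.
\end{theorem}
\begin{proof}
Take $q=\lceil C/\varepsilon\rceil$ with $C$ sufficiently large. If $\|x_0\|\ge S^\kappa$, run Algorithm~\ref{alg}. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $J\le(1+C\delta)V(x_0)\le(1+\varepsilon)V(x_0)$.

Otherwise, Theorem~\ref{th:value} and \eqref{eq:vnorm} give $V(x_0)\le C(1+v)\le S^C$. Use Lemma~\ref{lem:local} with $\bar v=S^C$, which takes $O(\ell N^2)$ operations per sample. If $\rho(A)\le1$, then $G_N\le CN^{2D}$, so this is at most $S^C$. Under Assumption~\ref{as:dioph}, $S\le C\varepsilon^{-C}$.
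\end{proof}

The cost bound implies $x_k\to0$ and $\sup_k\|x_k\|^2\le CV(x_0)$, where $V(x_0)=\|x_0\|_P^2$ near the origin. In Algorithm~\ref{alg}, a higher accuracy lengthens the idle periods but leaves the budget unchanged. Larger transients can afford longer idle periods, which leads to the next result.

\begin{theorem}\label{th:regret}
Let Assumptions~\ref{as:main} and~\ref{as:dioph} hold. There are a $\gamma\in(0,1)$ and a single controller with a constant budget whose inputs are admissible and satisfy
\begin{equation*}
\mathcal R(x_0)\le C\,V(x_0)^{1-\gamma}\qquad\text{for all }x_0\in\X .
\end{equation*}
The number of reals it stores is allowed to grow with $\|x_0\|$.
\end{theorem}
\begin{proof}
On a fixed, sufficiently large ball, use Lemma~\ref{lem:local} with $\varepsilon=1$. There $V$ is bounded on $\X$, so $\mathcal R\le V\le CV^{1-\gamma}$. Outside this ball, execute line 1 of Algorithm~\ref{alg}, and then find the $q$ of \eqref{eq:qchoice} for $x_0$ by doubling. This takes $O(\log v)$ samples, during which the input is zero. Continue the algorithm with $\delta=1/q$. Its budget does not depend on $\delta$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\mathcal R(x_0)\le C\delta\Phi(x_0)\le CV(x_0)^{1-\gamma}$.
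\end{proof}

Algorithm~\ref{alg} uses measurements only when it starts a round or a steering step. The usual tube construction \cite{mayne2005} adds feedback at every sample.

\begin{corollary}\label{cor:robust}
Let Assumption~\ref{as:main} hold and let $x_{k+1}=Ax_k+Bu_k+\omega_k$. For every $\varepsilon\in(0,1]$, there is a controller with the complexity stated in Theorem~\ref{th:main} and the following property. If $x_0\in\X$ and $\|\omega_k\|\le c\varepsilon$ for all $k$, its inputs are admissible and, for all $T$,
\begin{equation*}
\sum_{k<T}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\le(1+\varepsilon)V(x_0)+\frac C\varepsilon\sum_{k<T}\|\omega_k\|^2 .
\end{equation*}
\end{corollary}
\begin{proof}
Fix $\theta_0\in(0,1]$ such that $(1+\theta_0)\mathcal C$ lies in the null controllable region. On $\X$, we have $V((1+\theta_0)x)\le CV(x)$. For large $x$, this follows from Theorem~\ref{th:value} for the enlarged polytope and from \eqref{eq:phibounds}. Near zero, $V$ is quadratic. In between, both values of $V$ are bounded above and away from zero. By convexity, $V((1+\theta)x)\le(1+C\theta)V(x)$ for $0\le\theta\le\theta_0$.

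Run the controller of Theorem~\ref{th:main}, for the enlarged polytope and accuracy $\theta$, on an undisturbed model started at $\hat x_0=(1+\theta)x_0$. Denote its input by $\hat u_k$, and apply
\begin{equation*}
u_k=\frac{\hat u_k}{1+\theta}-Ke_k,\qquad e_k:=x_k-\frac{\hat x_k}{1+\theta}.
\end{equation*}
Then $e_0=0$ and $e_{k+1}=(A-BK)e_k+\omega_k$. If $\|\omega_k\|\le c\theta$ for all $k$, then $\|Ke_k\|\le r\theta/(1+\theta)$, so $u_k\in\U$. Also, $\sum_{k<T}\|e_k\|^2\le C\sum_{k<T}\|\omega_k\|^2$. Apply \eqref{eq:young} with $\theta$ in place of $\delta$, and take $\theta$ to be a small constant times $\varepsilon$.
\end{proof}

\section{Example}

Let one input, with $\U=[-1,a]$ and $a>0$, control a double integrator and an undamped oscillator whose angle is an irrational multiple of $\pi$. The double integrator forms class 2 and the oscillator forms class 1. The group $\G$ is the circle.

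Class 2 has full authority, so $Z_2=b_2\,\U$. Holding it at rest forces the input to have zero mean. Under this condition, the resonant component of the input is largest when $u=a$ on an arc covering the fraction $1/(1+a)$ of the circle, and $u=-1$ elsewhere. Hence $Z_1$ is the disc of radius
\begin{equation*}
\varrho=\|b_1\|\,\frac{1+a}{\pi}\,\sin\frac{\pi}{1+a},
\end{equation*}
and Theorem~\ref{th:value} gives
\begin{equation*}
V(x)\sim\Phi_2(x^2)+\frac{\|x^1\|^3}{3\varrho}.
\end{equation*}
Without the double integrator, the sine factor would be absent. For $a=5$, its presence therefore doubles the leading cost of damping the oscillator, even if it starts at rest. Scale-SuMPC stops the double integrator within $O(v^{1/5})$ samples. It then damps the oscillator within $O(v^{1/3})$ samples, using patterns that return the double integrator to rest in every frame.

\section{Conclusions}

For input-constrained linear quadratic control with $\rho(A)\le1$, a processor sized for the plant and the desired accuracy suffices for every initial state. The reason is that the optimal cost separates, at large amplitude, into scale-invariant problems ordered by Jordan block size. Each of them can be solved to the desired relative accuracy in a time independent of the length of the transient.

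The results are stated in exact arithmetic, and the construction uses the Jordan form of the plant. The constants and exponents depend on the plant and have not been optimized. They are likely to be large, and we have not tested the scheme numerically. The best exponent $\gamma$ in Theorem~\ref{th:regret}, the effect of finite precision, and the treatment of state constraints remain open.

\begin{appendix}
\subsection{Choice of Coordinates}\label{app:coord}

Let $\lambda$ be a unit-circle eigenvalue. On its generalized eigenspace, $A=\lambda e^{\mathsf N}$ with $\mathsf N$ nilpotent. The spaces $\ker\mathsf N\cap\operatorname{im}\mathsf N^{d-1}$ decrease with $d$. Apply the Gram--Schmidt process in the inner product of $Q$, starting from the smallest of these spaces. This gives a $Q$-orthonormal basis of $\ker\mathsf N$ adapted to them. Any adapted basis extends to a Jordan basis of $\mathsf N$ whose chains end in its vectors. In these coordinates, $\mathsf N$ acts on each chain as $F$.

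For $\lambda=\pm1$, choose real chains. For a pair $\lambda,\bar\lambda$, choose conjugate chains. Represent a real vector by $(\alpha p+\bar\alpha\bar p)/\sqrt2$ for each pair of conjugate basis vectors $p,\bar p$, and identify $\alpha\in\mathbb C$ with a point of $\R^2$. Multiplication by $\lambda$ is then orthogonal. In the average of $\|\iota\Lambda^ky\|_Q^2$ over $k$, the cross terms of distinct eigenvalues vanish. The remaining terms sum to $\|y\|^2$ by orthonormality, which is \eqref{eq:normal}.

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Through its eigenvalues, $\G$ is a closed subgroup of the torus of dimension $p\le n$. Put $\eta=\delta^{n+2}$. Normalize $f$ to vanish at the identity, and extend it to a $C$-Lipschitz function on the torus. Its Fej\'er mean of order $C\eta^{-2}$ approximates it within $\eta/4$ and has coefficients $O(1)$.

Consider a character $\nu$ of this mean. If $\lambda^\nu=1$, it equals one on $\G$. Otherwise its Haar integral is zero, and its average over $S$ consecutive powers is at most $2/(S|\lambda^\nu-1|)$ in modulus. There are at most $\eta^{-C}$ characters, and their range does not depend on $f$. Thus (i) holds, with $\eta$ in place of $\delta$, for all sufficiently large $S$. Under Assumption~\ref{as:dioph}, $S\ge\eta^{-C}$ suffices.

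For (ii), note that $\G$ is covered by $C\delta^{-n}$ balls of radius $\delta/2$ with centers in $\G$, all of the same Haar measure. The function $f(g)=\max\{0,\delta-\|g-\Lambda^0\|_F\}$ therefore has integral at least $c\delta^{n+1}>\eta$. Its average over $I$ is then positive, which proves (ii).
\end{appendix}

\end{document}
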